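# The Heterogeneous Data Game at Every Temperature: A Sharp Threshold and Pure Equilibria in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Heterogeneous Data Game of Xu, Wang and Li, machine learning (ML) providers compete for data sources that choose models by a logit rule with temperature $t$. Pure Nash equilibria (PNE) were known to exist at high temperature, where all providers offer one model, and near zero temperature, where they specialize. We treat the whole range. First, we give a formula for a critical temperature $t_*$: the homogeneous profile is the unique equilibrium for every number of providers if and only if $t\ge t_*$. Second, for almost every game satisfying the standing assumption of Xu et al., every sufficiently large market has an exact PNE at all temperatures. Third, we describe all PNE of large markets: below $t_*$, providers form groups according to a maximum likelihood mixture. Finally, "almost every" cannot be dropped, since the exceptional weights can contain a dense $G_\delta$ set.

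## 1 Introduction

The customers of an ML provider, such as hospitals buying a diagnostic tool, often hold data from different distributions. A provider can train on the pooled data or tailor its model to some of the customers. When providers compete, it matters whether the market has a stable outcome and whether that outcome offers more than one model.

Xu, Wang and Li [2025] introduced the *Heterogeneous Data Game* to study these questions. Under logit choice, their main theorems cover two extremes. The pooled model is an equilibrium above an unspecified threshold, and it is the only one above a larger bound (their Thm. 5.6). A specialized equilibrium exists below an unspecified temperature that may depend on the number of providers (their Thm. 5.7). The range in between is explored only numerically.

In this paper we locate the boundary between the two regimes and, for large markets, close the gap between them.

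### 1.1 Overview of the Heterogeneous Data Game

There are $K$ data sources, each with a weight and a quadratic loss. Each of $N$ providers picks one model. A source adopts a model with probability proportional to $\exp(-\text{loss}/t)$, and providers maximize their market share. Payoffs need not be quasiconcave at low and intermediate temperatures, so the usual existence theorems do not apply.

### 1.2 Overview of the Results

Table 1 compares the results. There, $\ell_{\max}$ is the largest loss of a Pareto optimal model.

| | Xu et al. [2025] | This paper |
|---|---|---|
| Homogeneous PNE is unique | if $t\ge\max\{6C/N,2\ell_{\max}\}$ | for all $N$ iff $t\ge t_*$, where $t_*\le2\ell_{\max}$ (Thm. 5.1) |
| Homogeneous PNE exists | iff $t\ge t_N$, for some $t_N\le2\ell_{\max}$ | $t_N\uparrow t_*$ with error $O(1/N)$ (Thm. 5.1) |
| Heterogeneous PNE exists | if $t$ is small enough, given $N$ | for every $t<t_N$, once $N\ge N_0$ (Thm. 5.2) |
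| Form of heterogeneous PNE | one PNE, as $t\to0$ | all PNE at each $t$, for large $N$ (Thm. 5.3) |

*Table 1: Overview of the results. The last two rows require generic parameters in both columns.*

**Homogeneous markets.** The critical temperature is the largest excess loss of the pooled model under a reweighting of the sources, per unit of Kullback–Leibler divergence. This result holds for every game.

**Heterogeneous markets.** Our main result, Thm. 5.2, gives a single market size $N_0$ beyond which a PNE exists at every temperature. Our $N_0$ is not explicit, so the theorem of Xu et al. still gives more for moderate $N$ and very small $t$. Thm. 5.4 shows that a locally bounded function of the weights, such as their bound on $N$, cannot serve as $N_0$.

## 2 Related Works

**Competition in machine learning.** Ben-Porat and Tennenholtz [2019] and Jagadeesan et al. [2023] study providers competing on one distribution. Hron et al. [2023] and Wei et al. [2026] study softmax competition with other strategy spaces, where PNE can fail to exist. Our model is that of Xu et al. [2025].

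**Competitive location models.** When consumers choose the nearest firm, large markets have PNE [Núñez and Scarsini, 2016]. Frongillo et al. [2026] give a bound that reads $N\ge2/\min_kw_k$ here; it concerns only $t=0$. Under noisy choice, agglomeration at high noise goes back to de Palma et al. [1985]. See also Lin et al. [1999] and, for local equilibria, Schofield [2007]. We know of no earlier existence theorem covering all temperatures.

**Mixture models.** Our limit problem is nonparametric maximum likelihood, and we use its optimality condition [Lindsay, 1983]. Its temperature-driven transitions are familiar in rate-distortion theory [Rose, 1994]. At a fixed variance, Wang [2026] proves almost-sure uniqueness, and Gupta and Mukherjee [2026] prove almost-sure nondegeneracy. We need nondegeneracy at all temperatures at once, and prove it as an auxiliary step.

**Other techniques.** Our uniqueness proof adapts the competitive optimality of log-optimal portfolios [Bell and Cover, 1980]. Our low-temperature potential perturbs that of Rosenthal [1973]. Approximate potentials usually give approximate equilibria [Candogan et al., 2013]. We obtain exact ones by using the readjustment of the other providers after a deviation, in the spirit of the Le Chatelier principle.

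## 3 Heterogeneous Data Game (HD-Game)

### 3.1 Notations

We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the probability simplex, $e_k$ for the unit vectors, and $|\cdot|$ for the Euclidean norm. Also $\mathrm{KL}(q\|w)=\sum_kq_k\log(q_k/w_k)$. Positive constants $c,C$ may change from line to line.

### 3.2 Game Setup

**Heterogeneous data.** There are $K\ge2$ sources. Source $k$ has a weight $w_k>0$, with $\sum_kw_k=1$, and a loss
$$\ell_k(\theta)=(\theta-\theta_k)^\top\Sigma_k(\theta-\theta_k),\qquad\theta\in\mathbb R^D,$$
where $\Sigma_k\succ0$ and the $\theta_k$ are distinct. We call $\{\theta_k,\Sigma_k,w_k\}_{k\in[K]}$ a *game*.

**Model providers.** There are $N\ge2$ providers, or players. For $t>0$, put $a_k(\theta)=e^{-\ell_k(\theta)/t}$ and $a=(a_1,\dots,a_K)$. In a profile $x=(x_1,\dots,x_N)$ of models, player $n$ receives
$$u_n(x)=\sum_kw_k\frac{a_k(x_n)}{\sum_{n'}a_k(x_{n'})}.$$

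**Definition 3.1.** A profile $x$ is a PNE if $u_n(\theta,x_{-n})\le u_n(x)$ for all $n$ and all $\theta\in\mathbb R^D$. It is *homogeneous* if all $x_n$ coincide, and *heterogeneous* otherwise.

## 4 Basic Properties and Assumptions

### 4.1 Basic Properties of HD-Game

For $q\in\Delta_K$, let $\bar\theta(q)$ minimize $\sum_kq_k\ell_k$. Define
$$\vartheta=\bar\theta(\Delta_K),\qquad\theta^{\rm M}=\bar\theta(w),\qquad\ell_{\max}=\max_{\theta\in\vartheta,\,k}\ell_k(\theta).$$
By the first-order condition, the only possible homogeneous PNE is $x^{\rm Homo}=(\theta^{\rm M},\dots,\theta^{\rm M})$.

**Proposition 4.1** (cf. Xu et al., Prop. 4.1). *Every $\theta\notin\vartheta$ is strictly worse, on all sources, than some point of $\vartheta$. Hence best responses lie in $\vartheta$. The map $a$ is injective on $\vartheta$.*

An *optimal mixture* is a probability measure $\mu$ on $\mathbb R^D$ that maximizes $\sum_kw_k\log\int a_k\,d\mu$.

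**Proposition 4.2** (cf. Lindsay, 1983). *Optimal mixtures exist and share one vector $s^*=\int a\,d\mu$. A vector of the form $s=\int a\,d\nu$, with $\nu$ a probability measure, equals $s^*$ if and only if $\sum_kw_ka_k(\theta)/s_k\le1$ for all $\theta$. Optimal mixtures are supported on*
$$Z=\{\theta:g(\theta)=1\}\subset\vartheta,\qquad\text{where }g=\sum_kw_ka_k/s_k^*.$$

We call $t$ *regular* if $\nabla^2g\prec0$ at every point of $Z$. In that case $Z=\{z_1,\dots,z_L\}$ is finite.

### 4.2 Assumptions

The following is the standing assumption of Xu et al. We use it only for Thm. 5.2.

**Assumption 4.1.** The map $\bar\theta$ is injective on $\Delta_K$.

For equal covariances, this says that the $\theta_k$ are affinely independent.

Statements about *almost every game* hold in both of the following senses:

1. for Lebesgue-almost all $\{\theta_k,\Sigma_k,w_k\}$;
2. for any fixed common covariance $\Sigma_k=\Sigma$ and almost all $\{\theta_k,w_k\}$.

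## 5 Pure Nash Equilibria Analysis

### 5.1 Homogeneous PNE

Define the critical temperature
$$t_*=\sup_{q\in\Delta_K\setminus\{w\}}\frac{\sum_kq_k\left[\ell_k(\theta^{\rm M})-\ell_k(\bar\theta(q))\right]}{\mathrm{KL}(q\|w)}.\tag{1}$$

**Theorem 5.1.** *The following hold in every game.*

1. *If $t\ge t_*$, then for every $N\ge2$ the profile $x^{\rm Homo}$ is the unique PNE. It is also the unique mixed and the unique coarse correlated equilibrium.*
2. *For each $N$ there is $t_N\ge0$ such that $x^{\rm Homo}$ is a PNE if and only if $t\ge t_N$. For a constant $C$ depending only on the game,*
$$(1-C/N)\,t_*\le t_N\le t_{N+1}\le t_*.$$
3. *We have $0<t_*\le2\ell_{\max}$. If the covariances are equal, then $t_*\le\ell_{\max}/2$. If in addition $K=2$, then*
$$t_*=\ell_{\max}\,\frac{w_1-w_2}{\log(w_1/w_2)},$$
*read as $\ell_{\max}/2$ when $w_1=w_2$.*

*Remark 5.1.* Parts 1 and 3 imply the uniqueness statement in Thm. 5.6 of Xu et al., without Assump. 4.1 and without the term $6C/N$. By part 2, no smaller threshold works for all $N$. The existence of $t_N$ is due to them. They observed experimentally that it tends to grow with $N$ and then levels off, which part 2 proves.

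### 5.2 Heterogeneous PNE

We now state the main result.

**Theorem 5.2.** *For almost every game that satisfies Assump. 4.1, there is $N_0$ such that a PNE exists for all $N\ge N_0$ and all $t>0$. In particular, for $N\ge N_0$ a heterogeneous PNE exists at every $t<(1-C/N)t_*$.*

*Remark 5.2.* No heterogeneous PNE exists at any $t\ge t_*$, so this range is optimal up to $O(1/N)$. The two types can coexist only in the shrinking window $[t_N,t_*)$.

The next theorem describes all equilibria of a large market.

**Theorem 5.3.** *In almost every game, every $t>0$ is regular. In any game, for each regular $t$ there is $C_t$ such that, for large $N$, every PNE has the following form.*

1. *The players split into groups of sizes $m_1,\dots,m_L\ge0$. All members of group $l$ choose the same model, which lies within $C_t/N$ of $z_l$.*
2. *Some optimal mixture $\mu$ satisfies $|m_l-N\mu(\{z_l\})|\le C_t$ for all $l$.*
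3. *If $t<t_*$, at least two groups have size at least $N/C_t$.*

**Example 5.1.** Ex. 5.2 of Xu et al. has $K=2$, identity covariances, $\ell_{\max}=1$ and $w=(0.53,0.47)$. Their uniqueness theorem requires at least $t\ge2$. Thm. 5.1 gives uniqueness for all $N$ exactly when $t\ge t_*\approx0.4994$. The coexistence they find at $t=0.4$ and $N=8$ disappears as $N$ grows.

### 5.3 Non-existence of PNE

The exceptional set in Thm. 5.2 has measure zero, but it can be topologically large.

**Theorem 5.4.** *Let $K=3$, and suppose that the smallest of the six numbers $\ell_k(\theta_l)$, $k\ne l$, is attained only once. Then there is a dense $G_\delta$ set of weights $w$, each of which has no PNE along some sequence $N\to\infty$, $t\to0$.*

*Remark 5.3.* Hence "almost every" in Thm. 5.2 cannot be replaced by "every" or by "an open dense set". This contrasts with nearest-model choice, where every large market has a PNE.

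## 6 Conclusions

A single quantity, $t_*$, decides whether a large market offers one model or several. For almost every game satisfying Assump. 4.1, large markets have pure equilibria on both sides of this threshold. Two questions remain: whether Thm. 5.2 needs Assump. 4.1, and how large $N_0$ is for typical games.

## A Omitted Proofs

### A.1 Proofs of Props. 4.1 and 4.2

Given $\theta$, let $\theta'$ minimize the strictly convex function $\max_k[\ell_k(\cdot)-\ell_k(\theta)]$. Zero is a convex combination of the gradients $\nabla\ell_k(\theta')$, so $\theta'\in\vartheta$. If $\theta\notin\vartheta$, then $\theta'\ne\theta$ and the minimum is negative. If two points of $\vartheta$ had the same losses, their midpoint would be better on all sources, which is impossible. This proves Prop. 4.1.

The mixture problem therefore reduces to maximizing the strictly concave function $\sum_kw_k\log s_k$ over the compact convex set $\operatorname{conv}a(\vartheta)$. The inequality in Prop. 4.2 is its first-order condition. An optimal $\mu$ has $\int g\,d\mu=1$, so it is supported on $Z$. For $z\in Z$, the equation $\nabla g(z)=0$ says that
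$$z=\bar\theta(q),\qquad q_k=w_ka_k(z)/s_k^*.\tag{2}$$
This proves Prop. 4.2. ∎

### A.2 Proof of Thm. 5.1

Put $r_k(\theta)=a_k(\theta)/a_k(\theta^{\rm M})$. The Gibbs formula $\log\sum_kw_ke^{v_k}=\max_q[q\cdot v-\mathrm{KL}(q\|w)]$ gives
$$t\ge t_*\iff\sum_kw_kr_k(\theta)\le1\ \text{ for all }\theta.\tag{3}$$

**Part 1.** For any profile, Jensen's inequality and (3) give
$$u_n(\theta^{\rm M},x_{-n})=\sum_k\frac{w_k}{1+\sum_{n'\ne n}r_k(x_{n'})}\ge\frac1N.\tag{4}$$
Equality requires $\sum_{n'\ne n}r_k(x_{n'})=N-1$ for all $k$.

Payoffs sum to $1$. If one player deviates from $x^{\rm Homo}$, each of the others still receives at least $1/N$, so the deviator does not gain. Thus $x^{\rm Homo}$ is a PNE.

In a coarse correlated equilibrium, $\sum_n\mathbb E\,u_n(\theta^{\rm M},x_{-n})\le\sum_n\mathbb E\,u_n(x)=1$. So (4) is almost surely an equality for every $n$. This forces $r_k(x_n)=1$ for all $n,k$. Then $x_n$ minimizes $\sum_kw_k\ell_k$, so $x_n=\theta^{\rm M}$.

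**Part 2.** Let $\phi_N(r)=N(r-1)/(N-1+r)$. The profile $x^{\rm Homo}$ is a PNE if and only if $\sum_kw_k\phi_N(r_k(\theta))\le0$ for all $\theta$.

The threshold property follows as in Xu et al. For $t'>t$, convexity of $\ell_k$ bounds $r_k(\theta)$ at temperature $t'$ by $r_k(\theta^{\rm M}+\frac t{t'}(\theta-\theta^{\rm M}))$ at temperature $t$. Since $\phi_N$ is increasing, the condition passes from $t$ to $t'$. It is also closed in $t$, so $t_N$ exists. Since $\phi_N\le\phi_{N+1}$ on $(0,\infty)$, we get $t_N\le t_{N+1}$. Part 1 gives $t_{N+1}\le t_*$.

For the lower bound, put $b=2\ell_{\max}/t_*$ and $C_1=2(e^b-1)/b$. Let $N>2C_1$ and $\alpha=1-C_1/N>1/2$. The function $\chi(y)=\log(1+(e^y-1)/N)$ is convex and vanishes at $0$. Hence $2\chi(y)/y\le2\chi(b)/b\le1-\alpha$ for all nonzero $y\le b$. For $v\le b$ of either sign, it follows that
$$\phi_N(e^v)=\int_0^ve^{y-2\chi(y)}\,dy\ge\int_0^ve^{\alpha y}\,dy=\frac{e^{\alpha v}-1}{\alpha}.$$

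Take $t=\max\{t_N,t_*/2\}$. Then $\log r_k\le b$ and $x^{\rm Homo}$ is a PNE, so $\sum_kw_kr_k^\alpha\le1$ everywhere. By (3) at temperature $t/\alpha$, we get $t\ge\alpha t_*>t_*/2$. Thus $t_N\ge\alpha t_*$, and $C=2C_1$ works for all $N$.

**Part 3.** Taking $q=e_k$ in (1), with $\theta_k\ne\theta^{\rm M}$, shows that $t_*>0$.

Let $t=2\ell_{\max}$ and $\theta\in\vartheta$. Along the segment from $\theta^{\rm M}$ to $\theta$, we have $\ell_k\le\ell_{\max}$ and $(\ell_k')^2\le2\ell_k\ell_k''$. Hence $r_k''=r_k[(\ell_k')^2-t\ell_k'']/t^2\le0$. The function $\sum_kw_kr_k$ has value $1$ and gradient $0$ at $\theta^{\rm M}$, so it is at most $1$ at $\theta$. Prop. 4.1 and (3) give $t_*\le2\ell_{\max}$.

For a common covariance $\Sigma$, the numerator in (1) is
$$\Big|\Sigma^{1/2}\sum_k(q_k-w_k)\theta_k\Big|^2\le\tfrac14\,\ell_{\max}\|q-w\|_1^2,$$
with equality when $K=2$. Pinsker's inequality and Lem. B.1 give the remaining claims. ∎

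### A.3 Proof of Thm. 5.2

We divide the proof into three propositions.

**Proposition A.1.** *Under Assump. 4.1, let $I\subset(0,\infty)$ be a compact set of regular temperatures. For all large $N$, a PNE exists at every $t\in I$.*

**Proposition A.2.** *In almost every game, every $t>0$ is regular.*

**Proposition A.3.** *Fix $\{\theta_k,\Sigma_k\}$ such that, for each $l$, the numbers $\ell_k(\theta_l)$, $k\ne l$, are distinct. For almost every $w$ there are $t_1>0$ and $N_1$ such that a PNE exists whenever $t\le t_1$ and $N\ge N_1$.*

The hypothesis of Prop. A.3 holds for almost every game. Thm. 5.2 follows by using Prop. A.3 on $(0,t_1]$, Props. A.1 and A.2 on $[t_1,t_*]$, and Thm. 5.1 on $[t_*,\infty)$.

#### A.3.1 Proof of Prop. A.1

Consider a sequence with $N\to\infty$ and $t\to\bar t$, where $\bar t$ is regular. The objects $s^*$, $g$ and $z_l$ refer to $\bar t$. Let $X$ be a closed ball with $\vartheta$ in its interior. On $X$, the $a_k$ are bounded away from zero along the sequence. For $\sigma\in(0,\infty)^K$, define
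$$\langle y,y'\rangle_\sigma=\sum_k\frac{w_ky_ky_k'}{\sigma_k^2},\qquad G(\theta;\sigma)=\sum_kw_k\left(\frac{a_k(\theta)}{\sigma_k}-\frac{a_k(\theta)^2}{2N\sigma_k^2}\right).$$

**Lemma A.4.** *Let $x\in X^N$, $\theta\in X$ and $\sigma=\frac1N\sum_na(x_n)$. Then*
$$N^2[u_n(\theta,x_{-n})-u_n(x)]=N[G(\theta;\sigma)-G(x_n;\sigma)]-\left(\tfrac12+O(\tfrac1N)\right)\|a(\theta)-a(x_n)\|_\sigma^2.$$

*Proof.* Put $p=a_k(x_n)/(N\sigma_k)$ and $p+\delta=a_k(\theta)/(N\sigma_k)$. Both are $O(1/N)$. The player's share of source $k$ changes by
$$\frac{p+\delta}{1+\delta}-p=\left[\delta-\frac{(p+\delta)^2-p^2}2\right]-\delta^2\left[\frac{1-p}{1+\delta}-\frac12\right].$$
Multiply by $N^2w_k$ and sum over $k$. ∎

**Lemma A.5.** *Let $\sigma=\int a\,d\nu$, where $\nu$ is a probability measure on $X$ whose support points maximize $G(\cdot;\sigma)$ over $X$ up to $O(1/N)$. Then $\sigma\to s^*$, and the support points approach $Z$ uniformly.*

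*Proof.* The function $\sum_kw_ka_k/\sigma_k$ has $\nu$-mean $1$ and differs from $G(\cdot;\sigma)$ by $O(1/N)$. So it is at most $1+O(1/N)$ on $X$, and at least $1-O(1/N)$ on the support. By Props. 4.1 and 4.2, every limit point of $\sigma$ equals $s^*$. Consequently $g\to1$ uniformly on the support. ∎

Choose disjoint closed balls $B_l\subset X$ around the $z_l$ on which $\nabla^2g\prec0$. For $(\sigma,1/N,t)$ near $(s^*,0,\bar t)$, the function $G(\cdot;\sigma)$ is uniformly strongly concave on each $B_l$. It has an interior maximizer $z_l(\sigma)$ there, which is smooth in $(\sigma,1/N,t)$. At the limit point, implicit differentiation gives
$$D_\sigma z_l=H_l^{-1}J_l^\top W,\qquad H_l=\nabla^2g(z_l),\quad J_l=Da(z_l),\quad W=\operatorname{diag}(w_k/s_k^{*2}).\tag{5}$$

If Prop. A.1 fails, there is a sequence as above with no PNE at any term. We derive a contradiction, passing to subsequences freely.

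**Step 1: a potential.** Apply Kakutani's theorem on $\operatorname{conv}a(X)$ to the correspondence $s\mapsto\operatorname{conv}a(\arg\max_XG(\cdot;s))$. This gives $s=\int a\,d\nu$, where $\nu$ is supported on at most $K+1$ maximizers of $f=G(\cdot;s)$. By Lem. A.5, $s\to s^*$. Inner products in the rest of this proof are taken at $s$. Define
$$P(x)=N\sum_n\big[f(x_n)-\max_Xf\big]-\tfrac12\|Y(x)\|^2,\qquad Y(x)=\sum_na(x_n)-Ns.$$

Let $x$ maximize $P$ over $X^N$, and write $Y=Y(x)$. Rounding the masses of $N\nu$ to integers shows that $P(x)\ge-C$. Hence $Y=O(1)$ and $f(x_n)\ge\max_Xf-C/N$ for all $n$. So all $x_n$ approach $Z$.

Let *group $l$* consist of the $m_l$ players in $B_l$. We may assume $m/N\to\mu\in\Delta_L$. The first-order condition for $P$ is
$$N\nabla f(x_n)=\nabla\langle Y,a(\cdot)\rangle(x_n).\tag{6}$$

**Step 2: exact stationarity.** Put $\sigma^0=s+Y/N=\frac1N\sum_na(x_n)$. In $C^1(X)$,
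$$G(\cdot;\sigma^0)=f-\langle Y,a(\cdot)\rangle/N+O(N^{-2}).\tag{7}$$
By (6) and strong concavity, $x_n=z_l(\sigma^0)+O(N^{-2})$ for $n$ in group $l$. Therefore the map
$$T(\sigma)=\sigma-\sum_l\frac{m_l}Na(z_l(\sigma))$$
satisfies $T(\sigma^0)=O(N^{-2})$.

The maps $T$ converge in $C^1$ near $s^*$. By (5), the limiting derivative at $s^*$ is $A=I-\sum_l\mu_lJ_lH_l^{-1}J_l^\top W$. It is invertible because $WA\succ0$. For large $N$, the map $\sigma\mapsto\sigma-A^{-1}T(\sigma)$ is $\frac12$-Lipschitz on a fixed ball around $s^*$, and it moves $\sigma^0$ by $O(N^{-2})$. So $T$ has a zero $\hat\sigma=\sigma^0+O(N^{-2})$.

Place group $l$ at $z_l(\hat\sigma)$, and call this profile $\hat x$. Then $\frac1N\sum_na(\hat x_n)=\hat\sigma$ and $\hat x_n=x_n+O(N^{-2})$.

**Step 3: a profitable deviation nearly preserves the potential.** Since $\hat x$ is not a PNE, some player $n$, in group $i$ say, gains by moving to some $\theta\in X$. By Lem. A.4, $\theta\notin B_i$.

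Put $x'=(\theta,x_{-n})$ and $d=a(\theta)-a(x_n)$. By Lem. A.4 and (7), $N^2$ times the gain equals
$$N[f(\theta)-f(x_n)]-\langle Y,d\rangle-\tfrac12\|d\|^2+O(1/N)=P(x')-P(x)+O(1/N).$$
Thus $P(x')\ge P(x)-O(1/N)$. In particular $f(\theta)\ge\max_Xf-C/N$. We may therefore assume $\theta\to z_j$ with $j\ne i$. Then $d\to d^*=a(z_j)-a(z_i)$, and $d^*\ne0$ by Prop. 4.1.

**Step 4: the other players can then raise the potential.** Choose $l$ with $\mu_l>0$. At temperature $\bar t$, put
$$F=\sum_kw_kd_k^*\,\nabla a_k(z_l)/s_k^{*2}.$$

We claim that $F\ne0$. Let $y_k=d_k^*/s_k^*$, and let $q$ be given by (2) at $z_l$. If $F=0$, then for small $\epsilon>0$ the normalization of $(q_k(1+\epsilon y_k))_k$ is also sent to $z_l$ by $\bar\theta$. By Assump. 4.1, $y$ is constant. But $\sum_kw_ky_k=g(z_j)-g(z_i)=0$, so $d^*=0$, a contradiction.

Starting from $x'$, shift every member of group $l$ other than $n$ by $v/N$, where $v$ is a fixed small vector. With sums taken over these players, $Y$ changes by
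$$Y'=\frac1N\sum_{n'}Da(x_{n'})v+O(|v|^2/N),$$
and $P$ changes by
$$\sum_{n'}\nabla f(x_{n'})\cdot v-\langle Y+d,Y'\rangle+O(|v|^2)=-\mu_lF\cdot v+O(|v|^2)+o(1).$$
The equality uses (6) to cancel the terms involving $Y$. Taking $v$ to be a small negative multiple of $F$ raises $P$ by a positive constant. With Step 3, this contradicts the maximality of $P(x)$. ∎

#### A.3.2 Proof of Prop. A.2

All sets in this proof are definable in the sense of Lem. B.2. Let $p$ denote the free parameters other than $w$, and let $d$ be their number. Put $e=2$ if the covariances are free, and $e=1$ if they equal a fixed $\Sigma$.

Fix $t$. For $\lambda\in(0,\infty)^K$, write $g=\sum_k\lambda_ka_k$. Let $\mathcal S_r$ be the set of $(p,\lambda)$ such that $\max g=1$, some maximizer has a singular Hessian, and the vectors $a(z)$ at the maximizers span a space of dimension $r$. We will show that
$$\dim\mathcal S_r\le d+K-r-2.\tag{8}$$

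This suffices. If $t$ is not regular for $(p,w)$, then $\lambda_k=w_k/s_k^*$ gives a point of some $\mathcal S_r$. Given $(p,\lambda)$, the vector $w=(\lambda_ks_k^*)_k$ lies in a determined linear space of dimension $r$ and has sum $1$. So these $(p,w)$ form a set of dimension at most $d+K-3$. The union over $t$ has dimension at most $d+K-2$, whereas the space of games has dimension $d+K-1$.

**Tangent conditions.** On $\mathcal S_r$, select definably maximizers $z_1,\dots,z_r$ with independent vectors $a(z_l)$, and a unit vector $h$ in the kernel of $H=\nabla^2g(z_1)$. Work on a $C^1$ piece of $\mathcal S_r$ on which these selections are $C^1$.

Since $z_1$ is a maximizer, the cubic form $D^3g(z_1)$ vanishes on $\ker H$. By polarization, so does the linear form $D^3g(z_1)[h,h,\cdot]$. Hence this form equals $-Hu$ for some $u\in\mathbb R^D$.

A tangent vector to the piece induces a variation $\dot g$ of the function $g$. Differentiating $g(z_l)=1$, $\nabla g(z_1)=0$ and $h^\top Hh=0$ gives
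$$\dot g(z_l)=0,\qquad\nabla\dot g(z_1)=-H\dot z_1,\qquad\partial_h^2\dot g(z_1)=u^\top H\dot z_1.$$
Therefore $\dot g$ lies in the kernel of
$$\mathcal R\varphi=\big(\varphi(z_1),\dots,\varphi(z_r),\ \partial_h\varphi(z_1),\ (\partial_h^2+\partial_u)\varphi(z_1)\big).$$

Unconstrained variations of $(p,\lambda)$ produce the whole space $\mathcal V_e=\{\sum_kQ_ka_k:\deg Q_k\le e\}$, where the $Q_k$ are polynomials. So (8) follows once we show that $\mathcal R\mathcal V_e=\mathbb R^{r+2}$.

**The case $e=2$.** The map $\mathcal R$ records the values at $z_2,\dots,z_r$ and the second-order Taylor polynomial along the curve $z_1+sh+s^2u/2$. We may thus view it as an algebra homomorphism into $\mathbb R[s]/(s^3)\times\mathbb R^{r-1}$. By Hermite interpolation, polynomials map onto this algebra.

If $\mathcal R\mathcal V_{j+1}=\mathcal R\mathcal V_j$, this space is closed under multiplication by polynomials, so it is an ideal. It contains the unit $\mathcal Ra_1$, so it is the whole algebra. The dimensions of the $\mathcal R\mathcal V_j$ therefore increase strictly until they reach $r+2$. Since $\dim\mathcal R\mathcal V_0\ge r$, we are done.

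**The case $e=1$.** Suppose that $\mathcal V_1$ is annihilated by a nonzero functional
$$\Lambda\varphi=\sum_lv_l\varphi(z_l)+\alpha\,\partial_h\varphi(z_1)+\beta(\partial_h^2+\partial_u)\varphi(z_1).$$
Let $Q$ be an affine function vanishing on the line $z_1+\mathbb Rh$. The equations $\Lambda(Qa_k)=0$ read
$$\beta(\partial_uQ)\,a(z_1)+\sum_{l\ge2}v_lQ(z_l)\,a(z_l)=0.$$
By independence, $\beta u$ is parallel to $h$, and $v_l=0$ for every $z_l$ off the line. So $\Lambda\varphi$ depends only on the restriction of $\varphi$ to the line. Let $r'$ be the number of $z_l$ on it.

The function $a_k(z_1+sh)$ is a multiple of $e^{-\kappa s^2+b_ks}$, with $\kappa>0$ independent of $k$. The function $E(b)=\Lambda(e^{-\kappa s^2+bs})$ is nonzero. It is a polynomial of degree at most two plus a combination of $r'-1$ exponentials. By Lem. B.3 it has at most $r'+1$ real zeros, counted with multiplicity.

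Each $b_k$ is a multiple zero, since $\Lambda(a_k)=\Lambda(sa_k)=0$. By independence of the $a(z_l)$, at least $r'$ of the $b_k$ are distinct. At least two are distinct, since otherwise $g$ is a single Gaussian on the line and $h^\top Hh<0$. This gives at least $2\max\{r',2\}>r'+1$ zeros, a contradiction. ∎

#### A.3.3 Proof of Prop. A.3

As $t\to0$, the gain in Step 4 above becomes exponentially small, so we need a finer argument. We show that non-existence forces two simultaneous near-ties, and then bound the measure of the weights for which this occurs.

Fix $\omega\in(0,1/K)$. It suffices to treat $\mathcal W=\{w\in\Delta_K:\min_kw_k\ge\omega\}$. Throughout, $t$ is small, $N$ is large, and all estimates are uniform over $\mathcal W$. Put
$$\varepsilon_{lk}=a_k(\theta_l)\quad(k\ne l),\qquad\varepsilon_l=\sum_{k\ne l}(\varepsilon_{lk}+\varepsilon_{kl}),\qquad\delta_{ij}=\varepsilon_i+\varepsilon_j.$$
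These quantities increase with $t$ and are at most $e^{-c/t}$.

We say that a function is $\tilde O(\varepsilon)$ if it and its partial derivatives of order at most two are bounded by $Ct^{-C}\varepsilon$. This includes derivatives in $w$ and $t$. Note that $Ct^{-C}\delta_{ij}\le\delta_{ij}^{0.9}$ for small $t$.

For $\tau\in[\omega/4,2]^K$ and $\eta\in[0,\omega/8]$, define
$$R(\theta;\tau)=\sum_k\frac{w_ka_k(\theta)}{\tau_k+\eta a_k(\theta)}.$$
This equals $Nu_n(\theta,x_{-n})$ when $\eta=1/N$ and $\tau=\frac1N\sum_{n'\ne n}a(x_{n'})$. Fix disjoint closed balls $B_l'$ around the $\theta_l$ on which $\ell_k-\ell_l\ge c$ for all $k\ne l$.

**Lemma A.6.** *The function $R(\cdot;\tau)$ has exactly one critical point $\xi_l(\tau)$ in each $B_l'$, and its global maximizers are among these points. Moreover,*
$$\xi_l=\theta_l+\tilde O(\varepsilon_l),\qquad U_l(\tau):=R(\xi_l(\tau);\tau)=\frac{w_l}{\tau_l+\eta}+\tilde O(\varepsilon_l).$$

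*Proof.* Outside the balls, $R$ tends to zero uniformly as $t\to0$, while $R(\theta_1;\tau)\ge\omega/3$. So the maximizers lie in the balls. A point $\theta$ is critical if and only if
$$\Sigma_l(\theta-\theta_l)=\sum_{k\ne l}r_{lk}\Sigma_k(\theta_k-\theta),\qquad r_{lk}=\frac{q_k}{q_l},\quad q_k=\frac{w_k\tau_ka_k(\theta)}{(\tau_k+\eta a_k(\theta))^2}.\tag{9}$$
Equivalently,
$$\theta=\theta_l+\Big(\Sigma_l+\sum_{k\ne l}r_{lk}\Sigma_k\Big)^{-1}\sum_{k\ne l}r_{lk}\Sigma_k(\theta_k-\theta_l).$$

On $B_l'$ we have $r_{lk}=\tilde O(a_k/a_l)$ and $a_k/a_l\le e^{-c/t}$. So the right side is a contraction of $B_l'$, and its fixed point is exponentially close to $\theta_l$. At that point $a_k/a_l=(1+o(1))\varepsilon_{lk}$. Implicit differentiation gives the estimate for $\xi_l$, and substitution gives the one for $U_l$. ∎

**Candidate profiles.** For $\mu\in[\omega/2,1]^K$, consider the system
$$\zeta_l=\xi_l\big(\sigma-\eta a(\zeta_l)\big)\quad(l\in[K]),\qquad\sigma=\sum_l\mu_la(\zeta_l).$$
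On the set where $|\zeta_l-\theta_l|\le t$ for all $l$, the arguments of $\xi_l$ lie in $[\omega/4,2]^K$, and the $l$-th right side is $\theta_l+\tilde O(\varepsilon_l)$. By contraction there is a unique solution in this set. Implicit differentiation gives $\zeta_l=\theta_l+\tilde O(\varepsilon_l)$, and hence $\sigma_k=\mu_k+\tilde O(\varepsilon_k)$. For $i\ne j$, it follows that
$$\gamma_{ij}(\mu,\eta):=(U_j-U_i)\big(\sigma-\eta a(\zeta_i)\big)=\frac{w_j}{\mu_j+\eta}-\frac{w_i}{\mu_i}+\rho_{ij}(\mu,\eta),\qquad\rho_{ij}=\tilde O(\delta_{ij}).\tag{10}$$

Call $m\in\mathbb Z^K$ *admissible* if $\sum_km_k=N$ and all $m_k\ge\omega N/2$. Put $\Gamma_{ij}(m)=N\gamma_{ij}(m/N,1/N)$. By Lem. A.6, the profile with $m_l$ players at $\zeta_l$ is a PNE if all $\Gamma_{ij}(m)\le0$.

In the next two lemmas, $m'=m-e_i+e_j$ and $\delta=\delta_{ij}$.

**Lemma A.7.** *If $t$, $1/N$ and $|m/N-w|$ are small enough, then $\Gamma_{ij}(m)+\Gamma_{ji}(m')\le-\delta^2$.*

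*Proof.* Here $o(\cdot)$ refers to these three quantities tending to zero. Fix $\eta=1/N$ and $\nu=(m-e_i)/N$. Let $\mu(s)$, $s\in[0,1]$, run linearly from $m/N$ to $m'/N$. Put $\tau(s)=\sum_l\nu_la(\zeta_l(\mu(s)))$ and $\varphi=U_j-U_i$. A dot denotes $\partial_{\mu_j}-\partial_{\mu_i}$. Then
$$\Gamma_{ij}(m)+\Gamma_{ji}(m')=N[\varphi(\tau(0))-\varphi(\tau(1))]=\int_0^1\sum_l\nu_l\,\dot\zeta_l\cdot\sum_k(-\partial_k\varphi)\nabla a_k(\zeta_l)\,ds.\tag{11}$$

Let $y=e_j/w_j-e_i/w_i$ and
$$f_l=\sum_{k\ne l}\varepsilon_{lk}(y_l-y_k)\Sigma_k(\theta_k-\theta_l).$$
A term in this sum is nonzero exactly when $\{l,k\}$ meets $\{i,j\}$. By hypothesis, the terms have distinct exponential rates, so they cannot cancel. Hence $c\delta\le\max_l|f_l|\le C\delta$.

Call a vector $\hat y$ *close to $y$* if $\hat y_k=y_k+o(1)$ for $k\in\{i,j\}$, and $\hat y_k=O(\delta)$ otherwise. In the formula for $f_l$, we may replace $y$ by such a vector, each occurrence of $\varepsilon_{lk}$ by $(1+o(1))\varepsilon_{lk}$, and $\theta_l$ by $\zeta_l$. The result changes only by $o(\delta)$. We use this twice.

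First, $\zeta_l$ satisfies (9) with $q_k=w_ka_k(\zeta_l)(\sigma_k-\eta a_k(\zeta_l))/\sigma_k^2$. So $r_{lk}=(1+o(1))\varepsilon_{lk}$. With the positions held fixed, the derivative of $-\log q_k$ is $(1+o(1))(a_k(\zeta_j)-a_k(\zeta_i))/w_k$. As a vector in $k$, this is close to $y$. The derivatives of the right side of (9) in the positions are $o(1)$. Differentiating (9) therefore gives $\Sigma_l\dot\zeta_l=f_l+o(\delta)+o(\max_k|\dot\zeta_k|)$, and hence
$$\dot\zeta_l=\Sigma_l^{-1}f_l+o(\delta).$$

Second, $\partial_kU_l=-w_ka_k(\xi_l)/(\tau_k+\eta a_k(\xi_l))^2$ because $\xi_l$ is critical. So $\hat y=-\nabla\varphi(\tau(s))$ is close to $y$. Using (9) to rewrite the term $k=l$, we get
$$\sum_k\hat y_k\nabla a_k(\zeta_l)=\frac2t\sum_{k\ne l}\big[\hat y_ka_k(\zeta_l)-\hat y_la_l(\zeta_l)r_{lk}\big]\Sigma_k(\theta_k-\zeta_l)=-\frac2t\big(f_l+o(\delta)\big).$$

Thus (11) equals $-\frac2t\big(\sum_lw_lf_l^\top\Sigma_l^{-1}f_l+o(\delta^2)\big)$, which is at most $-\delta^2$ for small $t$. ∎

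**Lemma A.8.** *There is a function $\Pi$ on admissible vectors, with a maximizer $m^0$, such that:*

1. *$m^0/N\to w$ as $t\to0$ and $N\to\infty$, and $|\Gamma_{kl}(m^0)|\le C$ for all $k\ne l$;*
2. *whenever $|m-m^0|\le2$,*
$$2\Gamma_{ij}(m)\le2[\Pi(m')-\Pi(m)]+C\delta^{0.9}/N-\delta^2.\tag{12}$$

*Proof.* At $\eta=0$, put
$$V(\mu)=\sum_kw_k\log\sigma_k=\sum_kw_k\log\mu_k+\psi(\mu).$$
The function $\psi$ is $o(1)$ in $C^2$, so $V$ is uniformly strongly concave. Its maximizer $\mu^0$ on $\Delta_K\cap[\omega/2,1]^K$ is $w+o(1)$, and is thus a relative interior point.

Since each $\zeta_l$ is critical for $R(\cdot;\sigma)$, we have $\partial_lV=U_l(\sigma)$. Hence
$$\gamma_{ij}(\mu^0,0)=0,\qquad\rho_{ij}(\cdot,0)=(\partial_j-\partial_i)\psi=-\rho_{ji}(\cdot,0).$$

At $(\mu^0,0)$, write $A_l=a(\zeta_l)$. The chain rule gives
$$\partial_\eta\gamma_{ij}=-\langle A_j-A_i,\partial_\eta\sigma\rangle_\sigma+\langle A_i,A_j\rangle_\sigma-\|A_j\|_\sigma^2.$$
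By (10), $\partial_\eta(\rho_{ij}-\rho_{ji})(\mu^0,0)=2(\beta_j-\beta_i)$ for the bounded numbers
$$\beta_l=-\langle A_l,\partial_\eta\sigma\rangle_\sigma-\tfrac12\|A_l\|_\sigma^2+\frac{w_l}{2(\mu_l^0)^2}.$$
Define
$$\Pi(m)=N^2\sum_kw_k\sum_{h=1}^{m_k}\frac1h+N^2\psi(m/N)+\beta\cdot m.$$

Up to an additive constant, $\Pi(m)/N^2=\sum_kw_k\log(m_k/N)+o(1)$. So a maximizer satisfies $\mu:=m^0/N=w+o(1)$, and all its neighbours are admissible. Comparing it with them gives $(\partial_j-\partial_i)V(\mu)\le C/N$ for all $i,j$. Since $\mu-\mu^0$ has sum zero, strong concavity gives $c|\mu-\mu^0|^2\le C|\mu-\mu^0|/N$. Hence $m^0=N\mu^0+O(1)$, and part 1 follows.

Now let $|m-m^0|\le2$. By Taylor's theorem,
$$N\rho_{ij}(m/N,1/N)=N\rho_{ij}(m/N,0)+\partial_\eta\rho_{ij}(\mu^0,0)+O(\delta^{0.9}/N),$$
and likewise for $\rho_{ji}$ at $m'$. By the trapezoid rule,
$$N\rho_{ij}(m/N,0)+N\rho_{ij}(m'/N,0)=2N^2[\psi(m'/N)-\psi(m/N)]+O(\delta^{0.9}/N).$$
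The explicit terms in (10) match the harmonic sums in $\Pi$ exactly. Therefore
$$\Gamma_{ij}(m)-\Gamma_{ji}(m')=2[\Pi(m')-\Pi(m)]+O(\delta^{0.9}/N).$$
Adding the inequality of Lem. A.7 proves (12). ∎

*Proof of Prop. A.3.* Fix $t_1$ small enough for the estimates above and below. Let $E_N\subset\mathcal W$ be the set of weights with no PNE at some $t\le t_1$. Put $\alpha=N^{-1.8}$ and $\chi(\delta)=C\delta^{0.9}/N-\delta^2$, with $C$ from (12). For large $N$, we have $\max\chi=O(N^{-20/11})\le\alpha$. Also, $\chi(\delta)\ge-\alpha$ implies $\delta=O(N^{-0.9})$.

**Two near-ties.** Take $w\in E_N$ and a corresponding $t$. There is a move $(i,j)$ with $\Gamma_{ij}(m^0)>0$, leading to $m^1=m^0-e_i+e_j$. There is then a move $(i',j')$ with $\Gamma_{i'j'}(m^1)>0$.

Since $m^0$ maximizes $\Pi$, inequality (12) for the first move gives
$$\Gamma_{ij}(m^0)\le\alpha/2,\qquad\chi(\delta_{ij})>0,\qquad\Pi(m^1)\ge\max\Pi-\alpha/2.$$
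For the second move it gives $0<2\Gamma_{i'j'}(m^1)\le\alpha+\chi(\delta_{i'j'})$. So both gains lie in $(0,\alpha]$, and $\delta_{ij},\delta_{i'j'}=O(N^{-0.9})$.

The unordered pairs $\{i,j\}$ and $\{i',j'\}$ differ. Indeed, Lem. A.7 excludes the reverse move. The same move is excluded because (10) gives $\Gamma_{ij}(m^1)-\Gamma_{ij}(m^0)=-1/w_i-1/w_j+o(1)$. In particular, $E_N$ is empty for large $N$ when $K=2$.

**Discretizing the temperature.** Round $t$ down to a multiple $\hat t$ of $N^{-2}$, extending each $\rho_{kl}$ continuously by $0$ at temperature zero. We have $|\partial_t\Gamma_{kl}|\le N\delta_{kl}^{0.9}$, and $\delta_{kl}$ increases with $t$. So rounding changes the two gains by $O(N^{-1.81})$, and every $\Gamma_{kl}$ by $O(1/N)$. At $\hat t$ we therefore have
$$|\Gamma_{ij}(m^0)|,\ |\Gamma_{i'j'}(m^1)|\le C\alpha,\qquad|\Gamma_{kl}(m^0)|\le C\ \text{ for all }k\ne l.\tag{13}$$

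**Counting.** Fix $\hat t$, the integer vector $m^0$ and the two moves, and let $w$ vary. Extend the two pairs to a spanning tree on $[K]$. Consider the map from $\mathcal W$ to $\mathbb R^{K-1}$ that lists, for each tree edge, the corresponding quantity $\Gamma/N$ in (13).

By (10), this map is uniformly $C^1$-close to the linear map
$$w\mapsto(w_l/\mu_l-w_k/\mu_k)_{\text{edges }(k,l)},\qquad\mu=m^0/N.$$
The kernel of the linear map is spanned by $\mu$, so it is uniformly injective on vectors of sum zero. As $\mathcal W$ is convex, our map is uniformly bi-Lipschitz. The weights satisfying (13) therefore have measure $O(\alpha^2N^{-(K-1)})$.

There are $O(N^2)$ choices of $\hat t$, at most $N^{K-1}$ choices of $m^0$, and $O(1)$ choices of moves. So $E_N$ has measure $O(N^2\alpha^2)=O(N^{-1.6})$. By the Borel–Cantelli lemma, almost every $w\in\mathcal W$ lies in only finitely many $E_N$. ∎

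### A.4 Proof of Thm. 5.3

The first assertion is Prop. A.2. Now fix a regular $t$ and any sequence of PNE with $N\to\infty$. We use Lems. A.4 and A.5 and Eq. (5), none of which needs Assump. 4.1.

Let $\sigma=\frac1N\sum_na(x_n)$. By Lem. A.4, each $x_n$ is a critical point of $G(\cdot;\sigma)$ and maximizes it over $X$ up to $O(1/N)$. By Lem. A.5, $y:=\sigma-s^*\to0$, and each $x_n$ lies in some $B_l$. Hence $x_n=z_l(\sigma)$, which gives the groups.

Put $\epsilon=|y|^2+1/N$, and take inner products at $s^*$. By (5) and Taylor's theorem,
$$z_l(\sigma)=z_l+H_l^{-1}J_l^\top Wy+O(\epsilon),\qquad G(z_l(\sigma);\sigma)=1-\langle a(z_l),y\rangle+O(\epsilon).$$
So every nonempty group $l$ minimizes $\langle a(z_l),y\rangle$ over $[L]$ up to $O(\epsilon)$.

By Lem. B.4, there is an optimal mixture $\mu\in\Delta_L$ with $\nu:=m/N-\mu=O(|y|+1/N)$. The entries of $\nu$ sum to zero, and $\nu_l>0$ only for nonempty groups. Hence $\sum_l\nu_l\langle a(z_l),y\rangle\le C\epsilon|\nu|$. Since $H_l\prec0$,
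$$\|y\|^2=\sum_l\nu_l\langle a(z_l),y\rangle+\sum_l\frac{m_l}N\,y^\top WJ_lH_l^{-1}J_l^\top Wy+O(\epsilon|y|)\le C\epsilon\left(|y|+\frac1N\right).$$
As $y\to0$, this gives $y=O(1/N)$, with a constant independent of the sequence. Parts 1 and 2 follow.

If a point mass at $z$ is optimal, then (2) gives $z=\theta^{\rm M}$, and (3) gives $t\ge t_*$. For $t<t_*$, the optimal mixtures thus form a compact subset of $\Delta_L$ that contains no vertex. Their second largest mass is bounded away from zero, which proves part 3. ∎

### A.5 Proof of Thm. 5.4

Relabel so that $\ell_2(\theta_1)$ is the smallest cross loss, and put $\varepsilon=\varepsilon_{12}$. All other $\varepsilon_{lk}$ are $o(\varepsilon)$ as $t\to0$.

Take a positive rational $w^0\in\Delta_3$, and let $\omega=\frac12\min_kw_k^0$. Write $w^0=b/(N+1)$ with $b\in\mathbb Z^3$ and $N\ge8/\omega$. The integer $N$ can be taken arbitrarily large. Fix it, let $t\to0$, and use the weights $w=w^0+\varepsilon v$. The fixed vector $v$ has sum zero and is chosen below.

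Suppose $x$ is a PNE, and let $S_k=\sum_na_k(x_n)$. Some player earns at most $1/N$, and would earn at least $w_k/(1+S_k)$ at $\theta_k$. So $S_k\ge Nw_k-1$, and Lem. A.6 applies to every player.

Each $x_n$ is therefore within $O(t^{-C}\varepsilon)$ of some $\theta_l$, which gives $a(x_n)=a(\theta_l)+o(\varepsilon)$. The three group sizes satisfy $m_l\ge2$. Up to $o(\varepsilon)$, members of the three groups earn
$$\frac{w_1}{m_1}+\frac{\varepsilon w_2}{m_2},\qquad\frac{w_2}{m_2}-\frac{\varepsilon w_2m_1}{m_2^2},\qquad\frac{w_3}{m_3}.$$
The same formulas hold, with the new sizes, after one player moves to some $\theta_j$.

If $m_i>b_i$ for some $i$, then $m_j<b_j$ for some $j$. Moving from $i$ to $j$ is then profitable, since $w_j^0/(m_j+1)\ge1/(N+1)>w_i^0/m_i$. Hence $m=b-e_k$ for some $k$. In each of these three cases, consider the following move.

| Sizes | Move | Limit of gain$/\varepsilon$ |
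|---|---|---|
| $b-e_1$ | $2\to1$ | $\frac{v_1}{b_1}-\frac{v_2}{b_2}+w_2^0\left(\frac1{b_2-1}+\frac{b_1-1}{b_2^2}\right)$ |
| $b-e_2$ | $3\to2$ | $\frac{v_2}{b_2}-\frac{v_3}{b_3}-w_2^0\frac{b_1}{b_2^2}$ |
| $b-e_3$ | $1\to3$ | $\frac{v_3}{b_3}-\frac{v_1}{b_1}-w_2^0\frac1{b_2}$ |

The three limits sum to $w_2^0/(b_2^2(b_2-1))>0$. As $v$ ranges over vectors of sum zero, the three differences involving $v$ range over all triples of sum zero. Choose $v$ to make the three limits equal, and hence positive. Then no PNE exists for small $t$.

Let $\mathcal O_n$ be the set of positive weight vectors that have no PNE for some $N\ge n$ and some $t<1/n$. We have shown that $\mathcal O_n$ is dense. It is open, because PNE lie in the compact set $\vartheta^N$ and payoffs are continuous. By Baire's theorem, $\bigcap_n\mathcal O_n$ is a dense $G_\delta$ set. ∎

## B Important Lemmas

**Lemma B.1** [Ordentlich and Weinberger, 2005]. *For positive $w\in\Delta_2$,*
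$$\inf_{q\ne w}\frac{\mathrm{KL}(q\|w)}{(q_1-w_1)^2}=\frac{\log(w_1/w_2)}{w_1-w_2},$$
*read as $2$ when $w_1=w_2$.*

**Lemma B.2** [Wilkie, 1996; van den Dries, 1998]. *Call a set or map definable if it is described by a first-order formula over $(\mathbb R,+,\times,<,\exp)$ with real parameters.*

1. *A definable family of nonempty sets has a definable selection.*
2. *The domain of a definable map splits into finitely many definable $C^1$ manifolds on which the map is $C^1$.*
3. *Definable maps do not increase dimension. If a definable map has image of dimension $p$ and fibers of dimension at most $q$, its domain has dimension at most $p+q$.*
4. *A definable subset of $\mathbb R^n$ of dimension less than $n$ has measure zero.*

**Lemma B.3** (classical, by Rolle's theorem). *A nonzero function $\sum_jQ_j(b)e^{s_jb}$, with distinct real $s_j$ and real polynomials $Q_j$ of degree at most $d_j$, has at most $\sum_j(d_j+1)-1$ real zeros, counted with multiplicity.*

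**Lemma B.4** [Hoffman, 1952]. *Fix a matrix $A$ and a vector $s$ such that $\{\mu\in\Delta_L:A\mu=s\}$ is nonempty. There is $C$ such that every $\mu'\in\Delta_L$ lies within distance $C|A\mu'-s|$ of this set.*
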